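\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows.meta}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\widehat{\Lambda}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Dynamical System Identification from a Single Histogram:\\ Dissipative Hyperbolic Attractors of Codimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a chaotic system can be identified from the histogram of one scalar observable, that is, from a one-dimensional marginal of its physical invariant measure. Existing guarantees for delay-coordinate invariant measures require a number of delays which grows with the dimension of the attractor. We prove that no delays are needed within the class of smooth, uniformly hyperbolic attractors with a one-dimensional stable direction and a singular physical measure. This class contains every dissipative chaotic hyperbolic attractor of a three-dimensional flow or a surface diffeomorphism, and it has members in all higher dimensions. Suppose that two flows in the class produce the same histogram through two possibly different observables, each with a unique non-degenerate maximum on its attractor, as almost every observable has. We show that the state spaces then have the same dimension and that, after a change of time, the attractors have a common finite-to-one factor. If both flows satisfy an explicit generic non-resonance condition, the attractors are orbit equivalent, and corresponding periodic orbits have the same stable multiplier and unstable Jacobian. For dissipative non-resonant Anosov diffeomorphisms of the two-torus, we obtain a smooth conjugacy. The proof reconstructs the attractor from magnifications of the upper tail of the histogram, with scale in the role of time. We also show that the time parameterization of a flow cannot be recovered and that dissipation is essential.
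\end{abstract}

\section{Introduction}

Long-term statistics are often the most reliable data that a chaotic experiment provides. They can be estimated from slow or irregular samples, and they are unaffected by the divergence of nearby trajectories. This has led to methods which calibrate a model by comparing its physical invariant measure with an observed one \cite{greve,yang,BMY1,BG}. Any such method raises a question of uniqueness: how much of the dynamics do the statistics determine?

Botvinick-Greenhouse \cite{BG} and Botvinick-Greenhouse, Martin, and Yang \cite{BMY2} answer this question by adding temporal information. Let $T$ be a diffeomorphism with an invariant measure $\mu$, and let $y$ be a typical scalar observable. They show that the joint distribution of
\begin{equation}\label{eq:intro}
\big(y(x),\,y(T(x)),\,\dots,\,y(T^{m}(x))\big),\qquad x\sim\mu,
\end{equation}
determines $T$ on $\supp(\mu)$ up to topological conjugacy, provided that $m$ exceeds twice the dimension of $\supp(\mu)$. The reason is that, by Takens' theory, the vector \eqref{eq:intro} encodes a state together with its successor.

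We consider the opposite extreme $m=0$. The data now consist of one probability measure $y\#\mu$ on the real line, which we call the \emph{histogram} of $y$. It is what remains of an infinitely long scalar time-series once its order is discarded. A sample encodes neither a state nor a transition, and for conservative systems identification is impossible. For instance, all area-preserving Anosov diffeomorphisms of the torus give the same histogram.

Our main result is that dissipation changes the answer. We work with uniformly hyperbolic attractors whose stable direction is one-dimensional and whose physical measure is singular, and with observables which have a unique non-degenerate maximum on the attractor. Within this class, the histogram determines the dimension of the state space, and it determines the orbit structure up to a common finite factor; see Theorem~\ref{thm:1}. Among systems satisfying a generic non-resonance condition, it determines the flow on the attractor up to orbit equivalence, together with the contraction and volume expansion around every periodic orbit; see Theorem~\ref{thm:2}. In particular, two generic Anosov diffeomorphisms of $\mathbb{T}^2$ which share such a histogram are smoothly conjugate; see Corollary~\ref{cor:maps}. The two systems need not be close or act on the same manifold, and the two observables may be different and unknown.

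The mechanism is the fractal structure of the physical measure. In the stable direction, its fine structure is a contracted copy of its coarse structure at earlier times, so magnifying the measure amounts to running the dynamics backward. We show that this structure survives at the upper edge of the histogram, where it is blurred only by an invertible Abel transform. We then show that the space of all its magnifications is a finite factor of the oriented attractor, and generically a copy of it. The second step is an embedding theorem in which changes of scale replace time-delays. Figure~\ref{fig:flow} summarizes the argument.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,align=center,text width=3.3cm,minimum height=1.3cm,font=\small},arr/.style={-Stealth,thick}]
\node[box] (A) {\textbf{Histogram}\\ upper tail of $y\#\mu$};
\node[box,right=2.3cm of A] (B) {\textbf{Scenery space} $\Omega$\\ and dimension $n$};
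\node[box,right=2.3cm of B] (C) {\textbf{Attractor}\\ up to finite ambiguity, generically none};
\draw[arr] (A) -- node[above,font=\footnotesize]{Theorem \ref{thm:tail}} (B);
\draw[arr] (B) -- node[above,font=\footnotesize]{Theorem \ref{thm:embed}} (C);
\end{tikzpicture}
\caption{The two steps of the reconstruction for a dissipative codimension-one attractor.}
\label{fig:flow}
\end{figure}

Section~\ref{sec:background} reviews background and related work. Section~\ref{sec:main} states the identification theorems and discusses their sharpness, and Section~\ref{sec:scenery} describes the reconstruction on which they rest. We conclude in Section~\ref{sec:conclusions}. Complete proofs are given in the appendix.

\section{Background}\label{sec:background}

Throughout, manifolds and dynamical systems are $C^\infty$ and observables are $C^2$. We write $h\#\mu$ for the pushforward of a measure $\mu$ by a map $h$.

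\subsection{Hyperbolic Attractors}\label{subsec:hyp}

Let $v$ be a vector field with flow $f_t$ on a Riemannian manifold $M$ of dimension $n\geq3$.

\begin{definition}[Codimension-one attractor]
A compact invariant set $\Lambda$ without equilibria is a \emph{hyperbolic attractor} if it has a dense forward orbit, it equals $\bigcap_{t\geq0}f_t(U)$ for a trapping neighborhood $U$, and there is an invariant splitting $T_\Lambda M=E^s\oplus\R v\oplus E^u$ with $E^s$ uniformly contracted and $E^u$ uniformly expanded. It is a \emph{codimension-one attractor} if, in addition, $\dim E^s=1$.
\end{definition}

The definition for a diffeomorphism in dimension $n\geq2$ is the same, without the summand $\R v$. For three-dimensional flows and surface diffeomorphisms, every hyperbolic attractor other than a periodic orbit has codimension one. Plykin attractors are planar examples. Anosov and derived-from-Anosov maps of tori give examples in every dimension.

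We use the following standard facts; see \cite{FH}. The bundles $E^s$ and $E^u$ are H\"older continuous. Through each $x\in\Lambda$ pass a smooth strong stable curve $W^s(x)$ and a smooth weak unstable hypersurface, which is tangent to $\R v\oplus E^u$ and contained in $\Lambda$. We call a small disk $P(x)$ around $x$ in this hypersurface a \emph{plaque}. Plaques and local stable curves vary continuously in the $C^1$ topology. Near $x$, the attractor is the disjoint union of the plaques through $W^s_{\mathrm{loc}}(x)\cap\Lambda$, and the latter set has no isolated points. Periodic orbits are dense in $\Lambda$. The weak stable and weak unstable manifolds of any point of $\Lambda$ each meet $\Lambda$ in a dense set. We also use the Anosov closing lemma and structural stability.

A periodic point $x$ of least period $\tau$ has a \emph{stable multiplier} $\lambda$, given by $Df_\tau u=\lambda u$ for $u\in E^s_x$, and an \emph{unstable Jacobian} $J=|\det Df_\tau|_{E^u_x}|$.

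\subsection{Physical Invariant Measures}\label{subsec:srb}

A hyperbolic attractor carries a unique physical measure $\mu$, its SRB measure, which is ergodic and has support $\Lambda$ \cite{BR}. The conditional measure of $\mu$ on a plaque $P(z)$ is proportional to $\rho(z,\cdot)\vol$, where $\rho$ is positive and continuous and satisfies
\begin{equation}\label{eq:rho}
\rho(z,z')\rho(z',z'')=\rho(z,z''),\qquad \rho(f_tz,f_tz')=\rho(z,z')\frac{J_t(z)}{J_t(z')};
\end{equation}
see \cite{PS,FH}. Here $J_t$ is the Jacobian of $f_t$ along $\R v\oplus E^u$.

\begin{definition}[Dissipative attractor]
The attractor is \emph{dissipative} if $\mu$ is singular with respect to the volume of $M$.
\end{definition}

This fails only when $\Lambda$ is a whole component of $M$ and the system preserves a volume on it. In that case $|\lambda|J=1$ at every periodic orbit \cite{BR,LS}.

\subsection{Time-Delay Coordinates}

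For a diffeomorphism $T$ and an observable $y$, let $\Psi^{(m)}_{(y,T)}:=(y,y\circ T,\dots,y\circ T^{m-1})$. Following \cite{BG}, we call $\Psi^{(m)}_{(y,T)}\#\mu$ a \emph{delay-coordinate invariant measure}. Under a mild condition on periodic points, $\Psi^{(m)}_{(y,T)}$ is injective on $\supp(\mu)$ for almost every $y$ once $m$ exceeds twice the box-counting dimension \cite{takens,SYC}. The identification theorem of \cite{BG,BMY2} uses one further coordinate. On a codimension-one attractor it therefore needs at least $2n$ coordinates. The histogram is the delay-coordinate invariant measure with a single coordinate.

\subsection{Related Work}

The probabilistic Takens theorem \cite{BGS} roughly halves the number of delays if injectivity is required only almost everywhere. Other recent uniqueness results use full-state trajectories \cite{shumaylov}, several densities and their images \cite{BY}, or models with finitely many parameters \cite{WS}. For fully supported measures of Anosov maps of $\mathbb{T}^2$, Brown \cite{brown} showed that unequal rates of contraction and expansion strongly restrict the group of diffeomorphisms preserving the measure. His results use the measure on the whole state space.

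The upper tail of a histogram is studied in the extreme value theory of dynamical systems. Holland et al.\ \cite{holland} and Lucarini et al.\ \cite{lucarini} picture the attractor near a maximum as a paraboloid times a fractal set, and they relate the exponent of the tail to partial dimensions. Our Lemma~\ref{lem:tail} is a rigorous form of that picture in codimension one. We use the whole shape of the tail rather than its exponent.

Magnification limits of dynamical fractals go back to Sullivan's scaling functions \cite{sullivan} and the scenery process of Bedford and Fisher \cite{BF}. These works classify Cantor sets whose symbolic coding is given, whereas we must recover the dynamics as well. Hochman \cite{hochman} used the fact that measures which are not mutually singular share their scenery, and we borrow this idea. Our embedding theorem is analogous to Solomyak's theorem that a non-periodic self-similar tiling determines its own hierarchy \cite{solomyak}. The bound on its fibers follows the pattern of the proof that resolving maps of Smale spaces are finite-to-one \cite{putnam}. Finally, smooth rigidity theorems such as \cite{llave} start from a conjugacy which matches periodic data. Here both the conjugacy and the matching are conclusions. We know of no earlier theorem which recovers a smooth chaotic system, within an infinite-dimensional class, from a scalar marginal.

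\section{System Identification from the Histogram of One Observable}\label{sec:main}

In Section~\ref{subsec:hypotheses} we introduce one condition on the observable and one on the system, and we show that both are typical. The main results appear in Section~\ref{subsec:results}, and their limits are examined in Section~\ref{subsec:discussion}.

\subsection{Peaked Observables and Non-Resonant Systems}\label{subsec:hypotheses}

\begin{definition}[Peaked observable]\label{def:peaked}
An observable $y\in C^2(M,\R)$ is \emph{peaked} on $\Lambda$ if there are $x^*\in\Lambda$ and $c>0$ such that
\[
y(x)\leq y(x^*)-c\,d(x,x^*)^2,\qquad x\in\Lambda.
\]
Its \emph{tail} is the function $F(t):=\mu\{y\geq y(x^*)-t\}$.
\end{definition}

The gradient of $y$ at $x^*$ may or may not vanish. Since $y(x^*)$ is the top of the support of $y\#\mu$, the histogram determines the tail.

A flow and its finite covers should not be distinguishable, so uniqueness requires a condition which excludes hidden symmetries. Let $x\in\Lambda$ be periodic. We call $z\in W^s(x)\cap\Lambda$, $z\neq x$, a \emph{connecting point} of $x$ if its backward orbit converges to a periodic orbit. For two connecting points of $x$, set
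\[
[z_1:z_2]:=\lim_{t\to\infty}\frac{d(f_tz_1,f_tx)}{d(f_tz_2,f_tx)}\in(0,\infty).
\]

\begin{definition}[Non-resonance]\label{def:nonres}
A codimension-one attractor is \emph{non-resonant} if $[z_1:z_2]\neq[z_3:z_4]$ whenever $z_1,z_2$ are connecting points of a periodic point $x$, $z_3,z_4$ are connecting points of a periodic point $x'$, and the orbit of $z_1$ contains none of $z_2,z_3,z_4$.
\end{definition}

The same definition applies to diffeomorphisms. The next proposition is proved in Appendix~\ref{app:typical}.

\begin{proposition}\label{prop:typical}
Let $\Lambda$ be a codimension-one attractor of a flow or a diffeomorphism.
\begin{enumerate}
\item Embed $M$ in $\R^N$. For every $y\in C^2(M,\R)$ and Lebesgue almost every $\ell\in\R^N$, the observable $y(x)+\ell\cdot x$ is peaked on $\Lambda$.
\item For a residual set of systems in a $C^\infty$ neighborhood of the given one, the continuation of $\Lambda$ is dissipative and non-resonant.
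\end{enumerate}
\end{proposition}

In particular, peaked observables are prevalent in the sense of \cite{HSY}, and almost every linear observable is peaked.

\subsection{Main Results}\label{subsec:results}

We compare two observed systems under the following assumption.

\begin{assumption}\label{ass}
The sets $\Lambda$ and $\Lambda'$ are dissipative codimension-one attractors on manifolds of dimensions $n$ and $n'$, with physical measures $\mu$ and $\mu'$. The observables $y$ and $y'$ are peaked on $\Lambda$ and $\Lambda'$. Their tails satisfy
\begin{equation}\label{eq:tails}
\lim_{t\downarrow0}F(t)/F'(t)\in(0,\infty).
\end{equation}
\end{assumption}

Condition \eqref{eq:tails} holds in particular when $y\#\mu=y'\#\mu'$.

A continuous surjection between two flows is a \emph{finite orbit factor map} if it becomes a semiconjugacy after a continuous, direction-preserving change of time, and the number of preimages of a point is bounded. It is an \emph{orbit equivalence} if it is also injective. Our first result needs no genericity.

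\begin{theorem}\label{thm:1}
Let two flows satisfy Assumption~\ref{ass}. Then $n=n'$, and $\Lambda$ and $\Lambda'$ admit finite orbit factor maps onto one and the same flow on a compact metric space. Moreover, for every periodic orbit in $\Lambda$ with data $(\lambda,J)$ there is a periodic orbit in $\Lambda'$ with data $(\lambda',J')$ such that $\lambda^i=(\lambda')^j$ and $J^i=(J')^j$ for some integers $i,j\geq1$.
\end{theorem}

Non-resonance removes the finite ambiguity.

\begin{theorem}\label{thm:2}
Let two flows satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item If $\Lambda$ is non-resonant, there is a finite orbit factor map $h:\Lambda'\to\Lambda$.
\item If $\Lambda$ and $\Lambda'$ are both non-resonant, then $h$ is an orbit equivalence, and it preserves the stable multiplier and the unstable Jacobian of every periodic orbit.
\end{enumerate}
\end{theorem}

In the discrete-time setting of \cite{BG} we obtain the following.

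\begin{corollary}\label{cor:maps}
Let two diffeomorphisms $T$ and $S$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item The conclusions of Theorem~\ref{thm:1} hold for their suspension flows, as do those of Theorem~\ref{thm:2} under the corresponding non-resonance hypotheses.
\item If $T$ and $S$ are non-resonant Anosov diffeomorphisms of tori, they are topologically conjugate by a map preserving stable multipliers and unstable Jacobians.
\item If in addition $n=2$, the conjugacy is a $C^\infty$ diffeomorphism.
\end{enumerate}
\end{corollary}

These three results are deduced in Appendix~\ref{app:main} from the theorems of Section~\ref{sec:scenery}.

\subsection{Discussion}\label{subsec:discussion}

The order of quantifiers matters. For two fixed measures $\mu\neq\mu'$, almost every observable has different means, and hence different histograms. This says nothing about a model which is fitted to the data after the observable is chosen. In Theorem~\ref{thm:2}(1), by contrast, we may fix one generic system and one typical observable. The conclusion then holds for \emph{every} dissipative codimension-one model and \emph{every} peaked observable which reproduce the histogram.

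Some ambiguity is unavoidable. If $T$ is mixing on its attractor, then $T$ and $T^2$ have the same histograms, and the suspension of $T^2$ is a double cover of that of $T$. Thus finite factors do occur. The next proposition shows that orbit equivalence cannot be improved to a time-preserving conjugacy.

\begin{proposition}\label{prop:time}
Let $\Lambda$ be a codimension-one attractor of $v$, and let $y\in C^\infty(M,\R)$ be non-constant on $\Lambda$. There are smooth time changes of $v$, arbitrarily close to $v$, which give the same histogram of $y$ and are not conjugate to $v$ on $\Lambda$.
\end{proposition}

Without dissipation, even $n$ delay-coordinates do not determine the smooth conjugacy class.

\begin{proposition}\label{prop:cons}
Let $T$ be a volume-preserving Anosov diffeomorphism of $\mathbb{T}^n$. Let $y$ be smooth, and assume that $D\Psi^{(n)}_{(y,T)}$ is invertible at some fixed point of $T$. Then there are volume-preserving Anosov diffeomorphisms $S$, arbitrarily close to $T$ and not $C^1$ conjugate to it, such that $\Psi^{(n)}_{(y,S)}\#\vol=\Psi^{(n)}_{(y,T)}\#\vol$.
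\end{proposition}

Both propositions are proved in Appendix~\ref{app:typical}. On $\mathbb{T}^2$, the smooth conjugacy class is thus determined by one coordinate among generic dissipative Anosov maps, but not by two coordinates among conservative ones.

\section{Reconstruction of the Attractor via Magnification}\label{sec:scenery}

We now describe the object which links the histogram to the dynamics. Section~\ref{subsec:scenery} attaches a measure on the real line to each point of the attractor. Section~\ref{subsec:two} states that the histogram determines the set of these measures and that this set determines the dynamics. From here through Appendix~\ref{app:embed}, $\Lambda$ is a dissipative codimension-one attractor of a flow.

\subsection{The Scenery Map}\label{subsec:scenery}

A \emph{frame} is a pair $(x,u)$ with $x\in\Lambda$ and $0\neq u\in E^s_x$. It determines a diffeomorphism $H=H_{(x,u)}:\R\to W^s(x)$ by
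\[
H^{-1}(z)=\pm\lim_{t\to\infty}\frac{\operatorname{length}(f_t[x,z])}{|Df_tu|},
\]
where $[x,z]$ is the stable arc from $x$ to $z$ and the sign is positive in the direction of $u$. This is the non-stationary linearization of Katok and Lewis \cite{KL}. It depends continuously on the frame in the $C^1$ topology on compact sets. It satisfies $H(0)=x$ and $H'(0)=u$, as well as
\begin{equation}\label{eq:H}
f_t\circ H=H_{(f_tx,Df_tu)},\qquad H_{(x,ru)}(w)=H(rw),\qquad H_{(H(w),H'(w))}=H(w+\cdot\,),
\end{equation}
the last whenever $H(w)\in\Lambda$.

Next, we put a measure on each stable curve. If $I$ is a short stable arc, then by Section~\ref{subsec:srb} there is a unique measure $\mathfrak m$ on $I\cap\Lambda$ such that
\begin{equation}\label{eq:m}
\mu(B)=\int_{I\cap\Lambda}\int_{B\cap P(z)}\rho(z,z')\,d\!\vol(z')\,d\mathfrak m(z)
\end{equation}
for Borel subsets $B$ of the union of the plaques through $I\cap\Lambda$. By uniqueness, these measures agree on overlapping arcs. They define a locally finite measure $\mathfrak m$ on $W^s(x)$ with support $W^s(x)\cap\Lambda$. We set
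\[
\nu_{(x,u)}:=H_{(x,u)}^{-1}\#(\kappa_x\mathfrak m),\qquad \kappa_x(z):=\lim_{t\to\infty}J_t(x)/J_t(z).
\]
The limit exists and is positive and continuous, because $E^u$ is H\"older.

We identify $(x,u)$ with $(f_tx,Df_tu)$ for all $t$, and we write $\hL$ for the set of classes. Fix $L$ such that $|Df_Lu|\leq|u|/2$ on $E^s$, and let $\|u\|:=\int_0^L|Df_tu|\,dt$. Then
\begin{equation}\label{eq:rate}
-\frac{d}{dt}\Big|_{t=0}\log\|Df_tu\|=\frac{|u|-|Df_Lu|}{\|u\|}
\end{equation}
is a positive H\"older function on $\Lambda$. Each class $a\in\hL$ therefore has exactly one representative with $\|u\|=1$. We use it to define $H_a$, $\nu_a$, and the base point of $a$. In this way $\hL$ is a compact double cover of $\Lambda$, and we give it a metric $d$ for which the covering is a local isometry.

Let $K_a:=H_a^{-1}(\Lambda)$. By \eqref{eq:H}, the operations
\[
g_t(x,u):=(x,e^tu),\qquad \iota(x,u):=(x,-u),\qquad \theta_wa:=(H_a(w),H_a'(w))\quad(w\in K_a)
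\]
are well defined and continuous on $\hL$, and
\begin{equation}\label{eq:comm}
g_t\theta_w=\theta_{e^{-t}w}\,g_t.
\end{equation}
In terms of unit representatives, $g_t$ is the lift of $f_t$ to $\hL$, with time measured by the integral of \eqref{eq:rate}. The involution $\iota$ exchanges the two sheets.

We regard two measures on $\R$ as equivalent if they are proportional. The class $[\nu]$ of a locally finite measure with $0\in\supp(\nu)$ has one representative with $\int(1-|w|)_+\,d\nu=1$. Vague convergence of these representatives defines a metrizable topology, and we write $d$ for a metric inducing it as well.

\begin{definition}[Scenery]
The \emph{scenery map} is $\Phi(a):=[\nu_a]$, and the \emph{scenery space} is $\Omega:=\Phi(\hL)$.
\end{definition}

\begin{proposition}\label{prop:Phi}
The scenery map has the following properties.
\begin{enumerate}
\item $\Phi$ is continuous. The classes $\Phi(g_ta)$, $\Phi(\iota a)$, and $\Phi(\theta_wa)$ are the images of $\Phi(a)$ under multiplication by $e^{-t}$, reflection, and translation by $-w$, respectively.
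\item Each $\nu_a$ is singular. Its support is $K_a$, which contains $0$ and has no isolated points.
\item For each $\omega\in\Omega$, the space $\Omega$ is the closure of the set of classes obtained from $\omega$ by recentering at a point of its support, rescaling, and reflecting.
\item If the base point of $a$ is periodic with data $(\lambda,J)$, then $\nu_a(\lambda B)=J^{-1}\nu_a(B)$ for all Borel sets $B$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:scenery}. By (1), dilation is a flow on $\Omega$, and $\Phi$ semiconjugates $g_t$ to it. The definition of this flow makes no reference to the vector field.

\subsection{From the Tail to the Scenery, and from the Scenery to the Dynamics}\label{subsec:two}

\begin{theorem}\label{thm:tail}
If two flows satisfy Assumption~\ref{ass}, then $n=n'$ and their scenery spaces are equal.
\end{theorem}

The proof, in Appendix~\ref{app:tail}, shows that each magnification limit of the tail is a multiple of
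\begin{equation}\label{eq:A}
A_b(t):=\int_\R\big(t-|w|^k\big)_+^{(n-1)/2}\,d\nu_b(w)
\end{equation}
for some $b\in\hL$. Here $k=1$ if $dy(x^*)\neq0$, and $k=2$ otherwise. Exactly one order of fractional differentiation turns \eqref{eq:A} into a singular measure, and this order reveals $n$. A second magnification then yields an element of $\Omega$.

\begin{theorem}\label{thm:embed}
The fibers of $\Phi:\hL\to\Omega$ have bounded cardinality. If $\Lambda$ is non-resonant, then $\Phi$ is a homeomorphism.
\end{theorem}

The proof is in Appendix~\ref{app:embed}. Its key point is that a singular scenery has no affine symmetries near the identity. As a result, nearby frames with the same scenery must lie on the same unstable manifold, and the forward flow drives them apart.

\section{Conclusions}\label{sec:conclusions}

Among generic dissipative codimension-one attractors, the histogram of one peaked observable determines the state dimension, the orbit structure, and the stable multipliers and unstable Jacobians of all periodic orbits. In this class, dissipation supplies the information on orbit structure for which time-delays are otherwise used.

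Our results have two main limitations. First, they require uniform hyperbolicity and a one-dimensional stable direction. They do not cover the Smale--Williams solenoid or the Lorenz and H\'enon attractors. Second, they are uniqueness statements which use arbitrarily fine scales of the exact histogram. We prove no stability estimate and no bound on the number of samples. It would be interesting to learn how many periodic orbits can be recovered from a histogram of a given resolution.

\appendix
\section{Appendix}

\subsection{The Scenery Map: Full Proofs}\label{app:scenery}

We first transfer two standard properties of $f_t$ to the flow $g_t$. For a fixed small $\gamma>0$, we call $a,b\in\hL$ \emph{$\varepsilon$-asymptotic} if $d(g_{-t}a,g_{-t}b)\leq\varepsilon e^{-\gamma t}$ for all $t\geq0$.

\begin{lemma}\label{lem:hyp}
There is $\gamma>0$ such that, for each $\varepsilon>0$, some $\delta>0$ has the following properties.
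\begin{enumerate}
\item If $d(a,b)<\delta$, there are $w\in K_a$ and $s\in\R$ with $|w|,|s|<\varepsilon$ such that $g_s\theta_wa$ and $b$ are $\varepsilon$-asymptotic. If the base points lie on a common plaque, then $w=0$.
\item If $\tau\geq1$ and $d(g_\tau a,a)<\delta$, there are $p\in\hL$ and $\tau'$ with $|\tau'-\tau|<\varepsilon$, $g_{\tau'}p=p$, and $d(g_ta,g_tp)<\varepsilon$ for $0\leq t\leq\tau'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f_t$, these are the local product structure and the closing lemma. In (1), $H_a(w)$ is the point where the stable curve of $a$ meets the plaque of $b$. In both cases, after a small time shift, the distance between the two $f$-orbit segments is small and decays exponentially away from their finite endpoints. The $g$-time along a segment is the integral of the H\"older function \eqref{eq:rate}. Hence the elapsed $g$-times along the two segments differ by an amount which tends to zero with $\delta$, uniformly in the length. In (1), this difference converges exponentially fast in backward time, and we absorb its limit into $s$. Nearby orbit segments lift to nearby segments in $\hL$, which completes the proof.
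\end{proof}

We next describe $\mu$ in coordinates. Fix $a\in\hL$ with base point $x$. Choose smooth coordinates $(\xi,\zeta)\in\R^{n-1}\times\R$ near $x$ in which $P(x)=\{\zeta=0\}$ and $H_a(w)=(0,w)$. For small $w\in K_a$, the plaque through $(0,w)$ is a graph $\zeta=G(\xi,w)$. By \eqref{eq:m}, near $x$ we have
\begin{equation}\label{eq:local}
\mu=\big((\xi,w)\mapsto(\xi,G(\xi,w))\big)\#\big(\varphi(\xi,w)\,d\xi\,d\nu_a(w)\big)
\end{equation}
with $\varphi$ positive and continuous. The following lemma says that the plaques are almost parallel.

\begin{lemma}\label{lem:parallel}
As $(\xi,w,w')\to0$ with $w\neq w'$ in $K_a$, it holds that
\[
\frac{G(\xi,w)-G(\xi,w')}{w-w'}\longrightarrow1.
\]
\end{lemma}

\begin{proof}
Fix a small $r>0$. Let $b,c\in\hL$ be close, with base points on a common plaque. For $w\in K_b\cap[-r,r]$, the plaque through $H_b(w)$ meets $H_c((-2r,2r))$ in exactly one point, which we write as $H_c(h_{b,c}(w))$. By continuity and compactness,
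\begin{equation}\label{eq:hol}
\sup_w|h_{b,c}(w)-w|\to0\qquad\text{as }d(b,c)\to0.
\end{equation}
By Lemma~\ref{lem:hyp}(1), the frames $g_{-t}b$ and $g_{-t}c$ stay over a common plaque for $t\geq0$, and $\sup_{t\geq0}d(g_{-t}b,g_{-t}c)\to0$ as $d(b,c)\to0$. The flow preserves stable curves and weak unstable manifolds, so \eqref{eq:H} gives
\[
h_{g_{-t}b,\,g_{-t}c}(e^tw)=e^th_{b,c}(w)\qquad\text{for as long as }e^t|w|\leq r.
\]
Choose $t$ with $e^t|w|=r$, and apply \eqref{eq:hol} to the left-hand side. We find that $h_{b,c}(w)/w\to1$ as $d(b,c)\to0$, uniformly in $w\neq0$.

Now let $b$ and $c$ be the unit frames near $a$ based at $(0,w')$ and $z:=(\xi,G(\xi,w'))$. By \eqref{eq:H}, we have $(0,w)=H_b((w-w')(1+o(1)))$. The plaque through $(0,w)$ therefore contains a point $H_c((w-w')(1+o(1)))$. Since $H_c\to H_a$ in $C^1$, this point equals $z+(0,w-w')+o(|w-w'|)$. The plaques have bounded slope, and the claim follows.
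\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Phi}]
The invariance of $\mu$, together with \eqref{eq:rho} and \eqref{eq:m}, gives $d\mathfrak m(f_tz)=J_t(z)^{-1}d\mathfrak m(z)$. We also have $\kappa_{f_tx}(f_tz)=\kappa_x(z)J_t(z)/J_t(x)$. Hence
\begin{equation}\label{eq:equiv}
\nu_{(f_tx,Df_tu)}=J_t(x)^{-1}\nu_{(x,u)}.
\end{equation}
Thus $[\nu_{(x,u)}]$ depends only on the class of the frame. By \eqref{eq:H}, we have $\nu_{(x,ru)}(B)=\nu_{(x,u)}(rB)$. Moreover, $\kappa_z$ is a constant multiple of $\kappa_x$ when $z\in W^s(x)\cap\Lambda$. These facts give the transformation rules in (1). Taking $t$ to be the period in \eqref{eq:equiv} gives (4).

To prove continuity, let $x'\to x$. Sliding along plaques defines a map $h$ from $W^s_{\mathrm{loc}}(x)\cap\Lambda$ to $W^s_{\mathrm{loc}}(x')\cap\Lambda$, which tends uniformly to the identity. By \eqref{eq:rho} and \eqref{eq:m}, it carries $\rho(z,h(z))\,d\mathfrak m(z)$ to $\mathfrak m$. Since $\rho$, $\kappa$, and $H$ are continuous, $\nu_a$ is vaguely continuous in $a$ on a fixed open interval around $0$. Applying \eqref{eq:equiv} with $t$ large extends this to every bounded interval.

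In (2), the claims on the support follow from Sections~\ref{subsec:hyp} and~\ref{subsec:srb}. By Lemma~\ref{lem:parallel}, the maps $G(\xi,\cdot)$ are bi-Lipschitz on $K_a$ near $0$, for small $\xi$. If $\nu_a$ had a non-zero absolutely continuous part there, then by \eqref{eq:local} and Fubini's theorem so would $\mu$. Thus every $\nu_a$ is singular near $0$. Applying this to $\theta_wa$ shows that $\nu_a$ is singular near each $w\in K_a$.

Finally, the frames $g_t\theta_wa$ and $\iota g_t\theta_wa$ are exactly those based on the weak stable manifold of the base point of $a$. They are dense in $\hL$, so (3) follows from (1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}\label{app:tail}

We begin by identifying the magnification limits of the tail.

\begin{lemma}\label{lem:tail}
Let $y$ be peaked on $\Lambda$. Every sequence $\varepsilon_j\downarrow0$ has a subsequence along which, for some $b\in\hL$,
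\[
F(\varepsilon_jt)/F(\varepsilon_j)\longrightarrow A_b(t)/A_b(1)\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Use the coordinates of Lemma~\ref{lem:parallel} at a frame $a$ based at $x^*$, and put $Y:=y(x^*)-y$. The plaque $\{\zeta=0\}$ lies in $\Lambda$. By Definition~\ref{def:peaked}, we thus have $Y(\xi,0)=Q(\xi)+o(|\xi|^2)$ for a positive definite quadratic form $Q$. Lemma~\ref{lem:parallel} with $w'=0$ gives $G(\xi,w)=w(1+o(1))$. We claim that there are $\alpha>0$ and $\xi_0\in\R^{n-1}$ such that
\begin{equation}\label{eq:taylor}
Y(\xi,G(\xi,w))=\big(Q(\xi-w\xi_0)+\alpha|w|^k\big)(1+o(1))\qquad\text{as }(\xi,w)\to0,\ w\in K_a.
\end{equation}

If $dy(x^*)\neq0$, then $Y=Q(\xi)+\alpha_0\zeta+o(|\xi|^2+|\zeta|)$ with $\alpha_0\neq0$. Since $Y\geq0$ on $\Lambda$, we have $\alpha_0w\geq0$ for all small $w\in K_a$. This gives \eqref{eq:taylor} with $k=1$, $\alpha=|\alpha_0|$, and $\xi_0=0$.

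If $dy(x^*)=0$, completing the square gives $Y=Q(\xi-\zeta\xi_0)+\alpha\zeta^2+o(|\xi|^2+\zeta^2)$. Evaluate this at the points $(w\xi_0,G(w\xi_0,w))\in\Lambda$, as $w\to0$ in $K_a\setminus\{0\}$. Definition~\ref{def:peaked} then forces $\alpha>0$, and \eqref{eq:taylor} holds with $k=2$.

The set $\Lambda\cap\{Y\leq t\}$ shrinks to $x^*$ as $t\downarrow0$. The volume of $\{\xi:Q(\xi-w\xi_0)\leq s\}$ is a constant multiple of $s_+^{(n-1)/2}$. Hence \eqref{eq:local} and \eqref{eq:taylor} give a constant $C>0$ such that, for each $\eta\in(0,1)$ and all sufficiently small $t$,
\begin{equation}\label{eq:sandwich}
(1-\eta)\,C\,A_a\big((1-\eta)t/\alpha\big)\leq F(t)\leq(1+\eta)\,C\,A_a\big((1+\eta)t/\alpha\big).
\end{equation}
Write $\varepsilon_j/\alpha=e^{-ks_j}$ and $b_j:=g_{-s_j}a$. By Proposition~\ref{prop:Phi}(1), we have $A_a(\varepsilon_jt/\alpha)=c_jA_{b_j}(t)$ with $c_j>0$ independent of $t$. Pass to a subsequence with $b_j\to b$. Then $A_{b_j}\to A_b$ pointwise, and $A_b$ is continuous and positive on $(0,\infty)$. Letting $j\to\infty$ and then $\eta\to0$ in \eqref{eq:sandwich}, we obtain $F(\varepsilon_jt)/(Cc_j)\to A_b(t)$. The lemma follows.
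\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Primes denote objects of the second system. Apply Lemma~\ref{lem:tail} to both systems along a common subsequence. By \eqref{eq:tails}, we obtain $b\in\hL$ and $b'\in\hL'$ such that $A_b$ and $A'_{b'}$ are proportional. Let $\sigma$ be the image of $\nu_b$ under $w\mapsto|w|^k$, and let $\sigma'$ be the image of $\nu'_{b'}$ under $w\mapsto|w|^{k'}$. By Proposition~\ref{prop:Phi}(2), both are locally finite singular measures on $[0,\infty)$ which give positive mass to $(0,\infty)$.

We first recover the dimension. For $\beta>0$, let $I^\beta$ denote convolution with $t_+^{\beta-1}/\Gamma(\beta)$, acting on locally finite measures on $[0,\infty)$. We have $I^{\beta_1}I^{\beta_2}=I^{\beta_1+\beta_2}$. For integer $\beta$, the operator $I^\beta$ is inverted by differentiation, so every $I^\beta$ is injective. The proportionality of $A_b$ and $A'_{b'}$ reads
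\[
I^{(n+1)/2}\sigma=c\,I^{(n'+1)/2}\sigma',\qquad c>0.
\]
If $n'>n$, then $\sigma=c\,I^{(n'-n)/2}\sigma'$ is absolutely continuous, which is false. By symmetry, $n=n'$ and $\sigma=c\,\sigma'$.

We next find a common element of $\Omega$ and $\Omega'$. On $(0,\infty)$, each of $\sigma$ and $\sigma'$ is the sum of a contribution from $w>0$ and one from $w<0$. Some contribution to $\sigma$ and some contribution to $\sigma'$ are not mutually singular. After replacing $b$ by $\iota b$ or $b'$ by $\iota b'$ if necessary, both come from $w>0$. With $\chi(w):=w^{k/k'}$, the measures
\[
\pi:=\chi\#\big(\nu_b|_{(0,\infty)}\big),\qquad \pi':=\nu'_{b'}|_{(0,\infty)}
\]
are then not mutually singular. By the Lebesgue--Besicovitch differentiation theorem \cite{EG}, there are a point $z>0$ in both supports and a constant $c_1>0$ such that
\begin{equation}\label{eq:leb}
|\pi-c_1\pi'|([z-r,z+r])=o\big(\pi'([z-r,z+r])\big)\qquad\text{as }r\downarrow0.
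\end{equation}
Let $D_r(w):=(w-z)/r$. The class of $D_r\#\nu'_{b'}$ lies in the compact set $\Omega'$. Along some sequence $r\downarrow0$, the classes $[D_r\#\pi']$ therefore converge to some $\omega\in\Omega'$. By \eqref{eq:leb}, the classes $[D_r\#\pi]$ converge to $\omega$ as well.

On the other hand, let $w_0:=\chi^{-1}(z)\in K_b$, and let $L_r$ be the affine map tangent to $D_r\circ\chi$ at $w_0$. Then $[L_r\#\nu_b]\in\Omega$, and the increasing maps $D_r\circ\chi\circ L_r^{-1}$ converge to the identity uniformly on compact sets. Since $\Omega$ is compact, it follows that $\omega\in\Omega$. Proposition~\ref{prop:Phi}(3), applied to $\omega$ in both systems, gives $\Omega=\Omega'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}}\label{app:embed}

The first lemma rules out small symmetries of the scenery.

\begin{lemma}\label{lem:sym}
There is $\varepsilon_0>0$ such that $\Phi(g_s\theta_wa)\neq\Phi(a)$ whenever $a\in\hL$, $w\in K_a$, and $0<\max(|s|,|w|)\leq\varepsilon_0$.
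\end{lemma}

\begin{proof}
Otherwise there are $a_j\in\hL$ and affine maps $B_j\neq\mathrm{id}$ of $\R$ such that $B_j\to\mathrm{id}$ and $B_j$ fixes $[\nu_{a_j}]$. Write $B_j=\exp(t_jX_j)$, where $0<t_j\to0$ and $X_j$ is an affine vector field of unit norm. We may assume that $a_j\to a$ and $X_j\to X\neq0$. For each $t$, the powers $B_j^{\lfloor t/t_j\rfloor}$ fix $[\nu_{a_j}]$ and converge to $\exp(tX)$. By continuity, $\exp(tX)$ fixes $[\nu_a]$.

Thus $\nu_a$ is proportional to $\int_0^1\exp(tX)\#\nu_a\,dt$. This measure is absolutely continuous away from the zeros of $X$, and $X$ has at most one zero. Since $\nu_a$ is singular, it is concentrated at a single point. This contradicts Proposition~\ref{prop:Phi}(2).
\end{proof}

By compactness, for each $\varepsilon\in(0,\varepsilon_0]$ there is therefore $\eta(\varepsilon)>0$ such that
\begin{equation}\label{eq:eta}
\varepsilon\leq\max(|s|,|w|)\leq\varepsilon_0\quad\Longrightarrow\quad d\big(\Phi(g_s\theta_wa),\Phi(a)\big)\geq\eta(\varepsilon).
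\end{equation}
We use this to show that the scenery detects local unstable manifolds.

\begin{lemma}\label{lem:detect}
For each $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $d(a,b)<\delta$, and that $d(\Phi(g_{-t}a),\Phi(g_{-t}b))$ is less than $\delta$ for all $t\geq0$ and tends to $0$ as $t\to\infty$. Then $a$ and $b$ are $\varepsilon$-asymptotic.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon<\varepsilon_0$, and that frames within distance $\varepsilon$ have sceneries within distance $\eta(\varepsilon_0)/2$. Take $\delta<\eta(\varepsilon_0)/2$ as in Lemma~\ref{lem:hyp}. Then $b$ is $\varepsilon$-asymptotic to $g_s\theta_wa$ for some $|s|,|w|<\varepsilon$. By \eqref{eq:comm} and the triangle inequality, the quantity
\[
d\big(\Phi(g_s\theta_{e^tw}\,g_{-t}a),\,\Phi(g_{-t}a)\big)
\]
is less than $\eta(\varepsilon_0)$ for all $t\geq0$ and tends to $0$. If $w\neq0$, this contradicts \eqref{eq:eta} at the time when $e^t|w|=\varepsilon_0$. Hence $w=0$. If $s\neq0$, the quantity is always at least $\eta(|s|)$, so it cannot tend to $0$. Hence $s=0$.
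\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}, first claim]
Let $\delta_0$ be given by Lemma~\ref{lem:detect} for $\varepsilon=1$. If $\Phi(a)=\Phi(b)$, then $\Phi(g_ta)=\Phi(g_tb)$ for all $t$. If moreover $d(g_ta,g_tb)<\delta_0$ for some $t\geq0$, the lemma gives $d(a,b)\leq e^{-\gamma t}$. Therefore
\begin{equation}\label{eq:sep}
a\neq b,\quad\Phi(a)=\Phi(b)\quad\Longrightarrow\quad d(g_ta,g_tb)\geq\delta_0\ \text{ for all large }t.
\end{equation}
Any finite subset of a fiber is thus carried by some $g_t$ to a $\delta_0$-separated set. Such sets have bounded cardinality, since $\hL$ is compact.
\end{proof}

Consequently, the preimage of a closed orbit in $\Omega$ is a finite union of closed orbits of $g_t$. Indeed, the flow over one period permutes a finite fiber. The next lemma reduces injectivity to a question about periodic orbits.

\begin{lemma}\label{lem:periodic}
If $\Phi$ is not injective, there are periodic frames $p\neq q$ with $\Phi(p)=\Phi(q)$.
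\end{lemma}

\begin{proof}
The set of pairs with equal scenery is compact and invariant under $g_t\times g_t$. By \eqref{eq:sep}, the forward limit set of a pair of distinct frames in it consists of pairs at distance at least $\delta_0$. This limit set contains a recurrent pair. We thus have $a\neq b$ with $\Phi(a)=\Phi(b)$, and times $\tau_j\to\infty$ with $(g_{\tau_j}a,g_{\tau_j}b)\to(a,b)$. Below, $o(1)$ refers to $j\to\infty$ and is uniform in $t$.

By Lemma~\ref{lem:hyp}(2), after changing $\tau_j$ by $o(1)$, there are frames $p_j=g_{\tau_j}p_j$ with $d(g_ta,g_tp_j)=o(1)$ for $0\leq t\leq\tau_j$. By Lemma~\ref{lem:hyp}(1), there are $s_j,w_j\to0$ such that $a_j:=g_{s_j}\theta_{w_j}a$ is $o(1)$-asymptotic to $p_j$. Since $K_a=K_b$, we may define $b_j:=g_{s_j}\theta_{w_j}b$. Then $\Phi(g_ta_j)=\Phi(g_tb_j)$ for all $t$. By \eqref{eq:comm},
\[
d(g_ta_j,g_ta)=o(1),\qquad d(g_tb_j,g_tb)=o(1),\qquad t\geq0.
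\]
Hence $d(g_ta_j,g_tp_j)$ is $o(1)$ for all $t\leq\tau_j$, and it tends to $0$ as $t\to-\infty$. Since $p_j$ has period $\tau_j$, the distance $d(g_{\tau_j-t}a_j,g_{-t}a_j)$ is $o(1)$ for $t\geq0$ and tends to $0$ as $t\to\infty$. By uniform continuity of $\Phi$, the same holds for
\[
d\big(\Phi(g_{\tau_j-t}b_j),\Phi(g_{-t}b_j)\big).
\]
Both $g_{\tau_j}b_j$ and $b_j$ converge to $b$, so they are $o(1)$-asymptotic by Lemma~\ref{lem:detect}. In particular,
\[
d\big(g_{-(i-1)\tau_j}b_j,\,g_{-i\tau_j}b_j\big)\leq o(1)\,e^{-\gamma i\tau_j},\qquad i\geq1.
\]
As $i\to\infty$, the frames $g_{-i\tau_j}b_j$ therefore converge to a frame $q_j=g_{\tau_j}q_j$ with $d(q_j,b_j)=o(1)$. Moreover, $\Phi(q_j)=\lim_i\Phi(g_{-i\tau_j}a_j)=\Phi(p_j)$. Since $(p_j,q_j)\to(a,b)$, we have $p_j\neq q_j$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}, second claim]
Suppose that $\Phi$ is not injective. Take $p\neq q$ from Lemma~\ref{lem:periodic}, with base points $x_p$ and $x_q$, and put $K:=K_p=K_q$. We will construct a resonance.

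Call $w\in K\setminus\{0\}$ \emph{marked} if $H_p(w)$ is a connecting point of $x_p$. This holds exactly when the backward limit set of $\theta_wp$ is a closed orbit. Limit sets are connected, and the preimage of a closed orbit in $\Omega$ is a finite union of closed orbits. Hence $w$ is marked exactly when the backward limit set of $\Phi(\theta_wp)$ in $\Omega$ is a closed orbit. Since $\Phi(\theta_wp)=\Phi(\theta_wq)$, the point $H_q(w)$ is a connecting point of $x_q$ for every marked $w$. Marked points are dense in $K$, because the weak unstable manifold of a periodic orbit is dense in $\Lambda$.

Fix a marked $w_1$, and put $z_1:=H_p(w_1)$ and $z_3:=H_q(w_1)$. These points lie on different orbits. Indeed, suppose that $z_3=f_tz_1$. The periodic points $x_q$ and $f_tx_p$ then lie on one stable curve, so they coincide. By \eqref{eq:H}, we have $f_t\circ H_p=H_q(r\,\cdot)$, where $r$ is the ratio of the transported frame of $p$ to the frame of $q$. Evaluating at $w_1\neq0$ gives $r=1$. This means that $p=q$ in $\hL$, a contradiction.

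The orbit of $z_1$ meets each of $W^s(x_p)$ and $W^s(x_q)$ in a set whose coordinates form at most one geometric progression. These two progressions accumulate only at $0$ and at infinity. Since $K$ has no isolated points, there is a marked $w_2$ outside both. Put $z_2:=H_p(w_2)$ and $z_4:=H_q(w_2)$. The orbit of $z_1$ contains none of $z_2,z_3,z_4$, while
\[
[z_1:z_2]=|w_1/w_2|=[z_3:z_4].
\]
Thus $\Lambda$ is resonant. In the non-resonant case, $\Phi$ is therefore a continuous bijection of compact metric spaces, and hence a homeomorphism.
\end{proof}

\subsection{System Identification from the Histogram: Full Proofs}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By Theorem~\ref{thm:tail}, we have $n=n'$ and $\Omega=\Omega'$. By Proposition~\ref{prop:Phi}(1) and Theorem~\ref{thm:embed}, the maps $\Phi$ and $\Phi'$ descend to finite orbit factor maps from $\Lambda$ and $\Lambda'$ onto the dilation flow on $\Omega$ modulo reflection.

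Let $a$ be a periodic frame with data $(\lambda,J)$, and choose $a'$ with $\Phi'(a')=\Phi(a)$. Then $a'$ is periodic, with data $(\lambda',J')$, say. By Proposition~\ref{prop:Phi}(4),
\begin{equation}\label{eq:scal}
\nu_a(\lambda B)=J^{-1}\nu_a(B),\qquad \nu_a(\lambda'B)=(J')^{-1}\nu_a(B).
\end{equation}
The group of positive dilations fixing $[\nu_a]$ is discrete by Lemma~\ref{lem:sym}, and it contains $\lambda^2$ and $(\lambda')^2$. Hence $\lambda^i=(\lambda')^j$ for some $i,j\geq1$. Then \eqref{eq:scal} gives $J^i=(J')^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Theorems~\ref{thm:tail} and~\ref{thm:embed}, the map $\Phi^{-1}\circ\Phi':\hL'\to\hL$ is a continuous surjection with fibers of bounded cardinality. It commutes with $g_t$ and $\iota$, so it descends to a finite orbit factor map $h:\Lambda'\to\Lambda$. If $\Lambda'$ is also non-resonant, both maps are homeomorphisms.

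For a periodic frame $a$, the number $-\log|\lambda|$ is the least $t>0$ with $g_ta\in\{a,\iota a\}$, and the sign of $\lambda$ records which case occurs. Hence the homeomorphism $h$ preserves $\lambda$. By \eqref{eq:scal}, it preserves $J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maps}]
(1) The suspension of $T$ with roof $1$ has a dissipative codimension-one attractor with physical measure $\mu\times ds$. It is non-resonant if $T$ is. Use $s\in(-\frac12,\frac12)$ as the height coordinate. Let $0\leq\psi\leq1$ be smooth, equal to $1$ for $|s|\leq\frac14$, and zero for $|s|\geq\frac13$. The observable
\[
\tilde y(x,s):=\psi(s)\big(y(x)-s^2\big)+(1-\psi(s))\big(y(x^*)-1\big)
\]
extends to the suspension and is peaked at $(x^*,0)$. For $t<1/16$, its tail is $\int_{s^2<t}F(t-s^2)\,ds$. The same construction applies to $S$, and \eqref{eq:tails} passes to these integrals. Thus the suspensions satisfy Assumption~\ref{ass}.

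(2) Let $h$ be the orbit equivalence from the suspension $f'_t$ of $S$ to the suspension $f_t$ of $T$. The height of $h(x,0)$ defines a map $\mathbb{T}^n\to\R/\mathbb{Z}$. Flowing for unit time shows that this map is homotopic to its composition with $S$. An Anosov diffeomorphism of a torus acts hyperbolically on first cohomology \cite{manning}, so the map is null-homotopic. It therefore lifts to a continuous $\beta:\mathbb{T}^n\to\R$, and
\[
h(x,0)=f_{\beta(x)}(h_0(x),0)
\]
for a continuous map $h_0$ of the torus. We also have $h(f'_1(x,0))=f_{\alpha(x)}h(x,0)$ with $\alpha$ positive and continuous. It follows that $h_0\circ S=T^{i}\circ h_0$, where $i=\alpha+\beta-\beta\circ S$ is continuous and integer-valued, hence constant. Integrating against $\mu'$ gives $i\geq1$.

The same argument for $h^{-1}$ yields $h_1$ and $j\geq1$ with $h_1\circ T=S^j\circ h_1$. The point $(h_1h_0(x),0)$ is obtained from $(x,0)$ by flowing for a time which is continuous in $x$ and an integer. Thus $h_1h_0$ is a power of $S$, and likewise $h_0h_1$ is a power of $T$. Hence $h_0$ is a homeomorphism and $S^{ij}=S$, so $i=1$. The conjugacy $h_0$ matches periodic orbits as $h$ does.

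(3) A topological conjugacy between $C^\infty$ Anosov diffeomorphisms of $\mathbb{T}^2$ which preserves the Lyapunov exponents of all periodic orbits is a $C^\infty$ diffeomorphism \cite{llave}. By (2), this applies to $h_0$.
\end{proof}

\subsection{Typicality and Sharpness: Full Proofs}\label{app:typical}

\begin{proof}[Proof of Proposition \ref{prop:typical}]
(1) This is a standard consequence of convexity. The function $V(\ell):=\max_{x\in\Lambda}(y(x)+\ell\cdot x)$ is convex. By Alexandrov's theorem \cite{EG}, it has a second-order expansion at almost every $\ell$. For such $\ell$, a maximizer $x^*$ is a subgradient, so $x^*=\nabla V(\ell)$. Hence, for $x\in\Lambda$ and small $\ell'\in\R^N$,
\[
y(x)+(\ell+\ell')\cdot x\leq V(\ell+\ell')\leq V(\ell)+\ell'\cdot x^*+C|\ell'|^2.
\]
Taking $\ell'=c(x-x^*)$ with $c>0$ small gives $y(x)+\ell\cdot x\leq V(\ell)-\frac c2|x-x^*|^2$. Euclidean and Riemannian distances are comparable on $\Lambda$, so this observable is peaked.

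(2) The condition $|\lambda|J\neq1$ at one periodic orbit is open and dense, and it implies dissipativity. We prove that non-resonance is residual for flows. The argument for diffeomorphisms is the same, with a small ball in place of a flow box.

There are countably many periodic orbits. There are also countably many orbits of connecting points, since these are transverse intersections of weak stable and weak unstable manifolds of periodic orbits. Up to the flow, a pair $(z_1,z_2)$ is specified by two such orbits and an integer number of turns. Definition~\ref{def:nonres} thus consists of countably many inequalities, and by structural stability the same list serves for all nearby systems. Each ratio $[z_1:z_2]$ is the absolute ratio of two linearizing coordinates for the return map on a one-dimensional stable manifold. It therefore depends continuously on the system, and each inequality is an open condition.

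To prove density, note that the closure of each orbit involved adds to it only one or two periodic orbits. We can therefore choose a small flow box around $z_1$ which meets the orbit of $z_1$ in one segment and misses the other three orbits and all these periodic orbits. Perturb $v$ inside the box so that the orbit entering along that segment leaves it at a slightly displaced point of the same local weak stable manifold. For small displacements the perturbation can be taken $C^\infty$ small, and the displaced orbit does not return to its support. This orbit is the continuation of the orbit of $z_1$. Its linearizing coordinate has changed, while those of $z_2,z_3,z_4$ have not. Hence $[z_1:z_2]$ changes and $[z_3:z_4]$ does not. Each inequality is thus open and dense, and their intersection is residual.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
There is a periodic orbit $O\subset\Lambda$ with a point $z_1$ at which $dy(v)\neq0$. Otherwise, by density of periodic orbits, $y$ would be constant along all orbits in $\Lambda$, and hence on $\Lambda$. Choose $z_2\in\Lambda\setminus O$ near $z_1$ with $y(z_2)=y(z_1)$. For $i=1,2$, let $\psi_i\geq0$ be a smooth bump function which is positive at $z_i$ and supported in a small flow box where $dy(v)\neq0$. We take $\psi_2=0$ on $O$.

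In a flow box, $\mu$ is the product of $dt$ and a transverse measure. Using $y$ as the coordinate along orbits, we see that $y\#(\psi_i\mu)$ has a smooth density $p_i$, which is positive near $y(z_1)$. Shrink the support of $\psi_1$ so that $p_2>0$ on $\supp(p_1)$. Then
\[
\psi:=\psi_1-\psi_2\cdot(p_1/p_2)\circ y
\]
is smooth, $y\#(\psi\mu)=0$, and $\int_O\psi\,dt>0$. For small $\varepsilon$, the field $v/(1+\varepsilon\psi)$ has physical measure $(1+\varepsilon\psi)\mu$, so the histogram of $y$ is unchanged. The period of $O$ is strictly increasing in $\varepsilon$. For all but countably many $\varepsilon$, it is not a period of $v$ on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Let $p$ be the fixed point and $y_j:=y\circ T^j$. Define a vector field $Z$ by $i_Z\vol=dy_0\wedge\dots\wedge dy_{n-2}$. It is divergence free and annihilates $y_0,\dots,y_{n-2}$, and by hypothesis $dy_{n-1}(Z)\neq0$ at $p$. The flow $h_\varepsilon$ of $(y_{n-2}-y(p))Z$ preserves the volume and $y_0,\dots,y_{n-2}$, and it fixes $p$.

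Put $S:=T\circ h_\varepsilon$, which is Anosov for small $\varepsilon$. By induction, $y\circ S^j=y_j$ for $j\leq n-2$, and $y\circ S^{n-1}=y_{n-1}\circ h_\varepsilon$. Thus $\Psi^{(n)}_{(y,S)}=\Psi^{(n)}_{(y,T)}\circ h_\varepsilon$, and the two delay-coordinate invariant measures agree. At $p$ we have $Dh_\varepsilon=I+\varepsilon\,Z\otimes dy_{n-2}$, so
\[
\operatorname{tr}DS(p)=\operatorname{tr}DT(p)+\varepsilon\,dy_{n-1}(Z)(p).
\]
Since $T$ has finitely many fixed points, for small $\varepsilon\neq0$ this trace occurs at none of them. Hence $S$ is not $C^1$ conjugate to $T$.
\end{proof}

\end{document}
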